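# A Short Proof for Fair Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair correlation clustering, the vertices of a signed complete graph belong to possibly overlapping groups, and group $i$ may occupy at most an $\alpha_i$ fraction of any cluster. Ahmadian and Negahbani [1] round a linear program to a clustering whose non-singleton clusters meet these bounds up to a factor $1+\epsilon$. Their approximation ratio is $\max\{\gamma/\epsilon,\,4+1/\epsilon\}$, where $\gamma=\max_i(1-\alpha_i)/\alpha_i$ (after correcting an inverted constant in the printed statement). We give a short, self-contained proof of this theorem for every $\epsilon>0$.

- Our rounding reads only the LP distances. It never looks at a color or a sign, and it fixes the possible cluster centers before forming any cluster.
- One inequality gives fairness for all groups, and one lemma pays for all edges touching a carved cluster.
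- The leftover singletons, which are the hard case in [1], pay for themselves by definition.

## 1 Introduction

Correlation clustering [5] asks for a partition of a set of items that contradicts as few pairwise "similar" or "dissimilar" labels as possible. When the items are people, one may also want no protected group to be over-represented in a cluster. Ahmadi et al. [2] and Ahmadian et al. [3] studied such requirements for disjoint groups and particular proportions. Ahmadian and Negahbani [1] allowed overlapping groups and arbitrary upper bounds.

The algorithm of [1] repeatedly removes a ball of the LP metric that is both dense and nearly fair among the remaining vertices. When no such ball exists, the remaining vertices become singletons. The difficulty is to pay for these singletons. A ball may have become unfair only because earlier clusters took part of it, so its cost must be charged back to those clusters. The analysis takes six lemmas and two claims, and it distinguishes edges by sign, by length, and by the density of the balls at their endpoints.

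We avoid this difficulty by testing each vertex once, against the whole vertex set. Two vertices that pass the test are either close together or nearly at maximum distance. As a result, an earlier cluster can take only the outer rim of a later ball, and the test has already allowed for that loss.

### 1.1 Our Result

We prove the main theorem of [1] with the ratio $\max\{\gamma/\epsilon,\,4+1/\epsilon\}$ (Theorem 1). The proof consists of three short lemmas about one tent-shaped function, and it uses no outside result.

Two details of [1] affect the comparison; we refer to its arXiv version throughout.

**(1)** The ratio is printed there as $\max\{1/(\epsilon\alpha^*),\,4+1/\epsilon\}$ with $\alpha^*=\gamma$. The intended value is $\alpha^*=1/\gamma$. This is what the proof of Lemma 6 of [1] yields, and it agrees with the bound $O(1/(\epsilon\min_i\alpha_i))$ announced there. Theorem 1 also implies the literal reading when $\gamma\le 1+4\epsilon$. In general, no algorithm can meet the literal reading against the LP value (Appendix A.1).

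**(2)** For edges between a singleton and a carved cluster, the proof of Theorem 3 of [1] uses a smaller coefficient than its Lemma 6 supplies. Carrying the lemma's coefficient through gives $4+5/(2\epsilon)$ in place of $4+1/\epsilon$. We obtain the stated constant $4+1/\epsilon$.

### 1.2 Related Work

**Fairness in clustering.** Fair representation in clusters goes back to Chierichetti et al. [9], and overlapping groups to Bera et al. [6]. For disjoint groups, one can also move an ordinary correlation clustering to a nearby exactly fair one; see for example [7]. In the present setting, we know of no proof of the theorem other than that of [1]. We use the same LP and the same outline of balls followed by singletons. Our use of the LP fairness constraint in Section 4.3 is essentially the contrapositive of the first claim in their Lemma 6.

**Correlation clustering.** Building clusters around good vertices and leaving the rest as singletons goes back to Bansal et al. [5]. Carving LP balls of small average radius is due to Charikar et al. [8], and [1] follows a version of that analysis by Ji et al. [10]. Our Lemma 3 condenses this argument and keeps its split into far and intermediate vertices. Randomized pivoting [4] gives better constants when there are no fairness constraints.

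From Kalhan et al. [11] we borrow the accounting by *profit*, that is, LP cost minus a multiple of the actual cost. They also use a profit estimate of the form of our Fact 1(c). Their centers maximize $\sum_w\max\{\sigma-x_{uw},0\}$ over the remaining vertices, with $\sigma=1/5$. Our test adds to this a penalty for vertices at intermediate distances and evaluates it on all of $V$. What we contribute is this test and its consequences, Lemmas 1 and 2, which remove the charging argument for singletons.

## 2 Problem Definition and Preliminaries

Let $G=(V,E^+\cup E^-)$ be a complete graph whose edges are each positive or negative. A *clustering* is a partition $\mathcal C$ of $V$.

**Definition 1.** An edge is a *disagreement* of $\mathcal C$ if it is positive and joins two clusters, or is negative and lies inside a cluster. The number of disagreements is denoted $\mathsf{corr}(\mathcal C)$.

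**Definition 2.** Let $V_1,\dots,V_\ell\subseteq V$ be *colors*, not necessarily disjoint, with bounds $\alpha_1,\dots,\alpha_\ell\in(0,1]$. A set $C$ is *$\epsilon$-fair* if $|V_i\cap C|\le(1+\epsilon)\alpha_i|C|$ for every $i$, and *fair* if it is $0$-fair. Fair Correlation Clustering asks for a clustering into fair sets that minimizes $\mathsf{corr}$.

Excluding $\alpha_i=0$ loses nothing, since such a color must be empty in a feasible instance.

## 3 The Fair Correlation Clustering Algorithm

We first recall the relaxation, then give the rounding and its guarantee.

### 3.1 An LP Formulation

The relaxation FCC-LP of [1] has a variable $x_{uv}\in[0,1]$ for all $u,v\in V$. It requires $x_{uu}=0$, $x_{uv}=x_{vu}$, the triangle inequality, and

$$\sum_{w\in V_i}(1-x_{uw})\le\alpha_i\sum_{w\in V}(1-x_{uw})\qquad\text{for all }u\in V,\ i\in[\ell].\tag{LP-fair}$$

Put $\mathsf{LP}(uv)=x_{uv}$ for a positive edge and $\mathsf{LP}(uv)=1-x_{uv}$ for a negative edge. The objective $\mathsf{LP}(x)$ is the sum of these terms over all edges.

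A fair clustering gives a feasible solution of the same cost, with distance $0$ inside clusters and $1$ between them. Hence the LP optimum is at most the cost of the best fair clustering.

### 3.2 The Algorithm

The algorithm has a threshold $\sigma$ and a radius $\rho$, both fixed in Section 4.3. For $d\in[0,1]$, define the tent function

$$f(d)=\min\{d-\sigma,\ 1-d\}.$$

If each disagreement is priced at $\sigma$, then cutting an edge of length $d$ leaves at least $f(d)$ of its LP cost unspent, whatever its sign. Call a vertex $u$ *heavy* if

$$\sum_{w\in V}f(x_{uw})<0 .$$

The sum runs over all of $V$, including $u$, so heaviness does not change while the algorithm runs. Informally, a vertex that is not heavy can afford to be a singleton.

> **Algorithm 1.** *Input:* a feasible solution $x$ of FCC-LP, and $\sigma,\rho$.
>
> 1. Set $U\leftarrow V$.
> 2. While $U$ contains a heavy vertex $u$, output the cluster $C=\{w\in U: x_{uw}\le\rho\}$ with *center* $u$, and set $U\leftarrow U\setminus C$.
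> 3. Output each vertex left in $U$ as a singleton.

Following [1], we call the clusters of Step 2 *non-degenerate* and those of Step 3 *degenerate*. The rounding is deterministic and takes $O(|V|^2)$ arithmetic operations.

### 3.3 The Main Result

**Theorem 1.** *Let $\epsilon>0$, let $\gamma=\max_i(1-\alpha_i)/\alpha_i$, and let*

$$\beta=\max\Big\{\frac{\gamma}{\epsilon},\ 4+\frac1\epsilon\Big\}.$$

*Given any feasible solution $x$ of FCC-LP, Algorithm 1 with the parameters of Section 4.3 returns a clustering $\mathcal C$ in which every cluster is a singleton or is $\epsilon$-fair, and $\mathsf{corr}(\mathcal C)\le\beta\,\mathsf{LP}(x)$. In particular, rounding an optimal $x$ gives a $\beta$-approximation.*

The two special cases singled out in [1] follow by substitution.

**Corollary 1.** If $\alpha_i=p_i/\sum_jp_j$ with all $p_i\ge1$, the ratio is at most $4+\epsilon^{-1}\sum_jp_j$.

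**Corollary 2.** If all $\alpha_i=1/2$, the ratio is $4+1/\epsilon$.

## 4 Analysis

The analysis uses two auxiliary numbers, an inner radius $r$ and a weight $\kappa$. In Section 4.3 we choose $\sigma,\rho,r,\kappa\in(0,1)$ so that

$$r-\sigma=\kappa(1-r),\qquad r+\rho\le1-\sigma,\qquad\max\{r,2\sigma\}\le\rho\le\tfrac12.\tag{1}$$

**Fact 1.** Let $d,d'\in[0,1]$.

- (a) If $d\le1/2$ or $f(d)<0$, then $f(d)=d-\sigma$.
- (b) If $d\ge r$, then $f(d)\ge\kappa(1-d)\ge0$.
- (c) If $2\sigma\le d\le1-\sigma$, then $f(d')\ge\sigma-|d-d'|$.

*Proof.* Part (a) is immediate. For (b), we have $d-\sigma\ge r-\sigma=\kappa(1-r)\ge\kappa(1-d)$, and $\kappa<1$. For (c), we have $f(d)\ge\sigma$, and $f$ is $1$-Lipschitz. ∎

We next remove the signs from the problem. For $v,w\in V$, put

$$a_{vw}=\begin{cases}1-x_{vw}&\text{if $v$ and $w$ lie in the same output cluster,}\\ x_{vw}&\text{otherwise.}\end{cases}$$

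A disagreement has $\mathsf{LP}(vw)-\sigma=a_{vw}-\sigma\ge f(a_{vw})$. Every other edge has $\mathsf{LP}(vw)=1-a_{vw}\ge f(a_{vw})$.

Define the *profit* $P(S,T)=\sum_{v\in S}\sum_{w\in T}f(a_{vw})$, which is symmetric in $S$ and $T$. Since $f(a_{vv})=f(1)=0$, summing over all edges gives

$$\mathsf{LP}(x)-\sigma\cdot\mathsf{corr}(\mathcal C)\ \ge\ \tfrac12P(V,V).\tag{2}$$

So the cost bound will follow from $P(V,V)\ge0$.

### 4.1 Non-degenerate Clusters

We begin by showing that centers are far apart.

**Lemma 1.** Distinct centers $u,v$ satisfy $x_{uv}>1-\sigma$.

*Proof.* The later center was not taken by the earlier one, so $x_{uv}>\rho\ge2\sigma$. Suppose that $x_{uv}\le1-\sigma$. We claim that $f(x_{uw})+f(x_{vw})\ge0$ for every $w$. This is clear unless one term is negative, say $f(x_{uw})<0$. In that case $|x_{uv}-x_{vw}|\le x_{uw}$ and Fact 1(c),(a) give

$$f(x_{vw})\ge\sigma-x_{uw}=-f(x_{uw}).$$

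Summing the claim over $w\in V$ contradicts the heaviness of $u$ and $v$. ∎

It follows that each cluster is close to the fractional cluster that the LP places around its center.

**Lemma 2.** Let $C$ be a non-degenerate cluster with center $u$. Put $X=\sum_{w\in C}x_{uw}$ and $Y=\sum_{w\in V\setminus C}(1-x_{uw})$. Then

$$X+\kappa Y<\sigma|C|.$$

*Proof.* Every $w\notin C$ has $x_{uw}\ge r$. Indeed, if $w$ was taken by an earlier center $v$, then $x_{uw}\ge x_{uv}-x_{vw}>1-\sigma-\rho\ge r$ by Lemma 1. Otherwise $x_{uw}>\rho\ge r$. Now apply Fact 1(a) inside $C$ and Fact 1(b) outside $C$:

$$0>\sum_{w\in V}f(x_{uw})\ge X-\sigma|C|+\kappa Y.\qquad∎$$

The next lemma treats edges inside a cluster and edges leaving it at the same time.

**Lemma 3.** Let $C$ be a non-degenerate cluster, and let $U\supseteq C$ be the set from which it was carved. Then $P(\{v\},C)\ge0$ for every $v\in U$.

*Proof.* Let $u$ be the center. If $v\notin C$ then $a_{vu}>\rho$, and if $v\in C$ then $a_{vu}\ge1-\rho\ge\rho$. In both cases $a_{vu}\ge2\sigma$. Each $w\in C$ lies in the same cluster as $u$, so

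$$|a_{vw}-a_{vu}|=|x_{vw}-x_{vu}|\le x_{uw}\le\rho .$$

If $a_{vu}>1-\sigma$, then $a_{vw}\ge1-\sigma-\rho\ge r$ for all $w\in C$, and every term of $P(\{v\},C)$ is nonnegative by Fact 1(b). Otherwise, Fact 1(c) and Lemma 2 give

$$P(\{v\},C)\ge\sum_{w\in C}(\sigma-x_{uw})=\sigma|C|-X>0.\qquad∎$$

### 4.2 Degenerate Clusters

Let $\{v\}$ be a degenerate cluster. Then $v$ is not heavy, $a_{vw}=x_{vw}$ for all $w\ne v$, and $f(a_{vv})=0>f(x_{vv})$. Therefore

$$P(\{v\},V)\ge\sum_{w\in V}f(x_{vw})\ge0.\tag{3}$$

### 4.3 Proof of Theorem 1

**Parameters.** Set

$$\sigma=\frac1\beta<\frac14,\qquad\kappa=1-4\sigma,\qquad r=\frac{1-3\sigma}{2-4\sigma},\qquad\rho=\frac{1-3\sigma+4\sigma^2}{2-4\sigma}.$$

Expanding gives $r-\sigma=\kappa(1-r)$, $\ r+\rho=1-\sigma$, and $\rho-2\sigma=\kappa r>0$. Also $r\le\rho\le1/2$, because $0\le4\sigma^2\le\sigma$. Thus (1) holds.

**Cost.** Let $W$ be the union of the non-degenerate clusters, and let $R=V\setminus W$. For any two non-degenerate clusters $C,C'$, possibly equal, Lemma 3 applied to the earlier one gives $P(C,C')\ge0$. Hence $P(W,W)\ge0$. Lemma 3 also gives $P(W,R)\ge0$, and (3) gives $P(R,V)\ge0$. So

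$$P(V,V)=P(W,W)+P(W,R)+P(R,V)\ge0,$$

and (2) yields $\mathsf{corr}(\mathcal C)\le\beta\,\mathsf{LP}(x)$.

**Fairness.** Take $C,u,X,Y$ as in Lemma 2, and fix a color $i$. In (LP-fair) for $u$ and $i$, the left side is at least $|V_i\cap C|-X$, and the right side equals $\alpha_i(|C|-X+Y)$. By the definition of $\beta$, we have $1-\alpha_i\le\epsilon\beta\alpha_i$ and $1\le\epsilon(\beta-4)=\epsilon\beta\kappa$. Hence, by Lemma 2,

$$|V_i\cap C|-\alpha_i|C|\ \le\ (1-\alpha_i)X+\alpha_iY\ \le\ \epsilon\beta\alpha_i\,(X+\kappa Y)\ <\ \epsilon\alpha_i|C|.$$

So every non-degenerate cluster is $\epsilon$-fair, and all other clusters are singletons. ∎

## References

[1] S. Ahmadian and M. Negahbani. Improved approximation for fair correlation clustering. AISTATS 2023, PMLR 206, 9499–9516. arXiv:2206.05050.

[2] S. Ahmadi, S. Galhotra, B. Saha, and R. Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.

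[3] S. Ahmadian, A. Epasto, R. Kumar, and M. Mahdian. Fair correlation clustering. AISTATS 2020, PMLR 108, 4195–4205.

[4] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM* 55(5), 2008.

[5] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning* 56, 89–113, 2004.

[6] S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

[7] D. Chakraborty, K. Chatterjee, D. Das, and T.-L. Nguyen. A generic framework for fair consensus clustering in streams. arXiv:2602.11500, 2026.

[8] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *Journal of Computer and System Sciences* 71(3), 360–383, 2005.

[9] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.

[10] S. Ji, D. Xu, M. Li, and Y. Wang. Approximation algorithms for two variants of correlation clustering problem. *Journal of Combinatorial Optimization*, published online 2020.

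[11] S. Kalhan, K. Makarychev, and T. Zhou. Correlation clustering with local objectives. NeurIPS 2019. arXiv:1902.10829.

## A Dependence on the Fairness Parameters

Nothing in this appendix is needed for Theorem 1.

### A.1 The Printed Constant

Read literally, the statement in [1] promises the ratio $4+1/\epsilon$ whenever some $\alpha_i\le1/2$. For $\epsilon=1/100$ this is $104$. We give a feasible instance on which every clustering into singletons and $\epsilon$-fair sets costs at least $200$ times the LP optimum. The example concerns bounds against the LP value, which is the kind of bound that [1] sets out to prove.

**The instance.** Let $V=A\sqcup B\sqcup D$ with $|A|=950$, $|B|=50$ and $|D|=10^6$. Edges between $D$ and $A\cup B$ are negative, and all others are positive. The colors are:

- the set $A$, with bound $0.96$;
- every $20$-element subset of $B$, with bound $0.0192$;
- every single vertex of $D$, with bound $10^{-6}$.

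The clustering $\{V\}$ is fair, so the instance is feasible.

**A fractional solution.** Let $x$ be $0$ inside $A$ and inside $D$, $0.05$ between $A$ and $B$, $0.1$ between distinct vertices of $B$, and $1$ on negative edges. The triangle inequality holds. The nontrivial cases of (LP-fair) are:

- for $u\in A$: $\ 950\le0.96\cdot997.5$ and $19\le0.0192\cdot997.5$;
- for $u\in B$: $\ 902.5\le0.96\cdot947.6$ and, at worst, $18.1\le0.0192\cdot947.6$;
- for $u\in D$: $\ 1\le10^{-6}\cdot10^6$.

The value is $\mathsf{LP}(x)=0.05\cdot950\cdot50+0.1\binom{50}{2}=2497.5=\frac1{200}\binom{1000}{2}$.

**Integral solutions.** An $\epsilon$-fair cluster meeting $D$ has at least $10^6/1.01$ vertices. If it also meets $A\cup B$, it contains more than $\binom{1000}2$ negative edges. So assume that no cluster meets both $D$ and $A\cup B$.

Suppose that a nonempty $C\subseteq A\cup B$ is $\epsilon$-fair. Each $20$-element subset of $B$ then has fewer than $0.02|C|\le20$ vertices in $C$. Hence $C\cap B$ fits inside one such subset, and $|C\cap B|<0.02|C|$. Also $|C\cap A|<0.97|C|$, which is a contradiction. So all vertices of $A\cup B$ are singletons, and the cost is at least $\binom{1000}2=200\,\mathsf{LP}(x)$.

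### A.2 A Ratio Independent of the Bounds

The same lemmas do remove the dependence on the $\alpha_i$, at the price of a second factor $1/\epsilon$.

**Corollary 3.** For $0<\epsilon\le1$, Theorem 1 also holds with $\beta=(1+2/\epsilon)^2$ and a different choice of parameters.

*Proof.* Take $\kappa=r=\rho=\epsilon/(2+\epsilon)\le1/3$ and $\sigma=\rho^2=1/\beta$. Then (1) holds, so the cost argument is unchanged. Lemma 2 gives $Y<\rho|C|$, and (LP-fair) at the center gives

$$(1-\rho)|V_i\cap C|\le\alpha_i(|C|+Y)\le(1+\rho)\alpha_i|C|.$$

Finally, $(1+\rho)/(1-\rho)=1+\epsilon$. ∎
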